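\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\toP}{\xrightarrow{\mathrm{P}}}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\proofend}{\hfill$\Box$}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\Large\bf A short proof of asymptotic normality for the\\
outlier-robust two-step square-root lasso}
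\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{B} estimates a fixed number of coefficients in a
high-dimensional regression with outliers by running least squares on
square-root lasso residuals. The main theorem of that paper says that this
estimator is asymptotically normal, with the variance it would have if the
nuisance parameters were known. We give a short, self-contained proof. The
first-step error is measured by the penalty itself, and this single bound
controls the Gram matrix of the residuals. No rate of convergence for the
coefficients is needed. One of the original rate conditions has to be changed:
we construct an example which satisfies all the original assumptions and in which
the estimator is asymptotically biased. The condition that replaces it is sharp
in order. It holds automatically in the Gaussian setting of the original paper,
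and whenever the first-step regressions use penalty levels of the same order.

\medskip
\noindent\textbf{KEYWORDS:} square-root lasso, outliers, partialling out,
asymptotic normality.

\medskip
\noindent\textbf{MSC 2020 Subject Classification:} Primary 62J07; secondary
62F12, 62F35.
\end{abstract}

\section{Introduction}

Consider $n$ i.i.d.\ observations $(y_i,d_i,x_i)\in\R\times\R^K\times\R^p$ from
the model
\begin{equation}\label{model}
y_i=d_i^\top\alpha+x_i^\top\beta+\gamma_i+u_i,\qquad
d_{ki}=x_i^\top\beta^k+\gamma_i^k+\xi_i^k,\quad k=1,\dots,K.
\end{equation}
The parameter of interest $\alpha$ has fixed dimension $K$, whereas the number
$p$ of controls may grow with $n$. The variables $u_i$ and $\xi_i^k$ are
regression errors. The shifts $\gamma_i$ and $\gamma_i^k$ are zero for most $i$
and can be arbitrarily large for the remaining observations, the outliers.
Eliminating $d_i$ from the first equation gives
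\begin{equation}\label{reduced}
y_i=x_i^\top\beta^0+\gamma_i^0+\xi_i^0,\qquad
(\beta^0,\gamma_i^0,\xi_i^0)=(\beta,\gamma_i,u_i)
+\sum_{k=1}^K\alpha_k(\beta^k,\gamma_i^k,\xi_i^k).
\end{equation}

\citet{B}, cited below as [B], estimates each error vector
$\xi^0,\dots,\xi^K\in\R^n$ by the residual of a square-root lasso in which
coefficients and shifts are both penalized. The estimator $\widehat\alpha$ comes
from regressing the first residual on the others. The main result,
[B, Theorem 2.2], is that $\widehat\alpha$ is asymptotically normal and that its
asymptotic variance is consistently estimated. The argument in [B] first derives
$\ell_1$ and $\ell_2$ rates for the coefficients and the shifts. It then inserts
these rates into separate expansions of the denominator of $\widehat\alpha$, of
its numerator and of the residual variance.

This paper gives a shorter route, contained in Sections \ref{pf:first} and
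\ref{pf:main}. We keep the penalty as a single norm and bound the first-step
error in that norm, by squaring the inequality that defines the estimator. One
matrix identity then takes care of the second step. The coefficient rates and
the factors that depend on the scale of the controls disappear, and so does the
comparison of inverse matrices. Besides elementary inequalities, the proof uses
the law of large numbers, the central limit theorem and Slutsky's lemma.

The step that we remove also contains an error. The $\ell_1$ rate in
[B, Theorem 2.1] can fail, and \emph{[B, Theorem 2.2] is false as printed}; see
Proposition \ref{counter}. We therefore prove the theorem with one condition,
[B, Assumption 2.3(ii)], replaced. The estimator, the conclusions and the other
assumptions are those of [B], up to the misprints listed in Section
\ref{framework}. For the Gaussian setting studied in [B], and for the penalty
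levels used in its simulations, the new condition follows from the other
assumptions. The same proof also works under the original condition in every
case where the $\ell_1$ rate claimed in [B] is true.

\textbf{Related literature.} Three existing ideas enter the proof. The first is
the analysis of the square-root lasso by \citet[Theorem 1]{BCW}, which [B] also
follows: the error lies in a cone as in \citet{BRT}, and a quadratic term is
absorbed under a growth restriction. Section \ref{pf:first} is a condensed form
of that argument. The second is to measure the error by the penalty norm and the
noise by its dual norm, as \citet{SvdG} do. Their Theorem 1 rests on the
Karush--Kuhn--Tucker conditions and on a preliminary bound for the residual
norm. It does not apply here, because its hypotheses restrict the penalty of the
true parameter, and hence the size of the outliers. The third is to compare the
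Gram matrix of the residuals with that of the errors. \citet[Theorems 2 and
4]{RSZZ} do this for Gaussian graphical models, starting from separate bounds on
the prediction error, the $\ell_1$ error and the estimated noise level.

The insensitivity of the second step to first-step errors is the orthogonality
principle of \citet{BCH} and \citet{DML}. Inference with penalized shifts in
fixed dimension is treated by \citet{Blow}. Estimation rates in high dimension
are obtained by \citet{NT}, \citet{DT} and \citet{MNW}. We know of no other proof
of [B, Theorem 2.2], and of no earlier counterexample to it.

\textbf{Notation.} For a vector $v$, $\norm{v}_1$, $\norm{v}_2$ and
$\norm{v}_\infty$ are the usual norms and $\norm{v}_0$ counts the nonzero
entries. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. On
$\R^n$ we use $\ip{v}{w}=v^\top w/n$ and $\norm{v}_n=\norm{v}_2/\sqrt n$.
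Dropping the index $i$ stacks the observations, and $X$ is the matrix with rows
$x_i^\top$. The diagonal matrix $\widehat\Psi$ holds the norms $\norm{\cdot}_n$
of the columns of $X$, and $\psi$ is its largest entry. We write
$\xi_i=(\xi_i^1,\dots,\xi_i^K)^\top$ and $a\vee b=\max(a,b)$, and we set $0/0=0$.
A bar denotes a maximum over $k=0,\dots,K$. The abbreviation w.p.a.1 means ``with
probability approaching one''.

\section{Estimation}

\subsection{Framework}\label{framework}

Limits are taken as $n\to\infty$. The law of the data may change with $n$, while
$K$ and $\alpha$ stay fixed. We let $\epsilon^k=\Pr(\gamma_i^k\ne0)$ be the
expected proportion of outliers in regression $k$. No independence between the
shifts, the controls and the errors is assumed.

Assumptions and theorems are numbered like their counterparts in [B]. We correct
three misprints, in agreement with the proofs given there. In the second half of
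[B, Assumption 2.1(i)], $\xi^0$ is read as $\xi^k$. In [B, Assumption 2.2(iv)],
$\mathrm{var}(u_i^2|\xi_i)$ is read as $\E[u_i^2|\xi_i]$. Convergence to the
normal law is read as convergence in distribution.

\subsection{Estimator}

Let $Y^0=y$ and $Y^k=(d_{k1},\dots,d_{kn})^\top$ for $k\ge1$, so that
$Y^k=X\beta^k+\gamma^k+\xi^k$ for $k=0,\dots,K$. Given positive sequences
$\lambda_\beta^k$ and $\lambda_\gamma^k$, the first step selects any
\begin{equation}\label{first}
(\widehat\beta^k,\widehat\gamma^k)\in\argmin_{b\in\R^p,\,c\in\R^n}
\ \norm{Y^k-Xb-c}_n+P^k(b,c),\qquad
P^k(b,c)=\frac{\lambda_\beta^k}{n}\norm{\widehat\Psi b}_1
+\frac{\lambda_\gamma^k}{n}\norm{c}_1 .
\end{equation}
Its residual is $\widehat\xi^k=Y^k-X\widehat\beta^k-\widehat\gamma^k$. With
$\widehat\xi_i=(\widehat\xi_i^1,\dots,\widehat\xi_i^K)^\top$, the second step
computes
\[
\widehat\alpha\in\argmin_{a\in\R^K}\sum_{i=1}^n
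(\widehat\xi_i^0-\widehat\xi_i^\top a)^2,\qquad
\widehat\sigma^2=\frac1n\sum_{i=1}^n
(\widehat\xi_i^0-\widehat\xi_i^\top\widehat\alpha)^2,\qquad
\widehat\Sigma_\xi=\frac1n\sum_{i=1}^n\widehat\xi_i\widehat\xi_i^\top .
\]

\subsection{Error of the first-step estimator}

For $k,l\in\{0,\dots,K\}$, the size of the noise in regression $l$ relative to
the penalty in regression $k$ is
\begin{equation}\label{rho}
\rho^{kl}=\frac{1}{\norm{\xi^l}_n}\left(
\max_{j\le p}\frac{|(X^\top\xi^l)_j|}{\lambda_\beta^k\widehat\Psi_{jj}}
\ \vee\ \frac{\norm{\xi^l}_\infty}{\lambda_\gamma^k}\right).
\end{equation}
Let $T$ and $S$ be the supports of $\beta^k$ and $\gamma^k$. The cone used in [B]
can be written
\[
\mathbb C^k=\{(h,f)\in\R^p\times\R^n:\ P^k(h,f)\le4P^k(h_T,f_S)\}.
\]
The restricted eigenvalue $\kappa^k$ is the supremum of the $\kappa\ge0$ such
that $\kappa(\norm{\widehat\Psi h}_2+\norm{f}_n)\le\norm{Xh+f}_n$ on
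$\mathbb C^k$. Finally, set
$M^k=\lambda_\beta^k\sqrt{\norm{\beta^k}_0}\vee n\lambda_\gamma^k\sqrt{\epsilon^k}$.

\begin{assumption}\label{A1}
For each $k=0,\dots,K$:
\begin{enumerate}[\upshape(i)]
\item $\rho^{kk}\le1/2$ w.p.a.1;
\item $\kappa^k\ge\kappa_*^k$ w.p.a.1, for some constant $\kappa_*^k>0$;
\item $M^k=o(n)$.
\end{enumerate}
\end{assumption}

These are conditions (i)--(iii) of [B, Assumption 2.1]. We omit its condition
(iv), $\norm{\xi^k}_n=\OP(1)$, which follows from Assumption \ref{A2} below. All
we need from the first step is the following deterministic bound, in which
\[
\eta^k=\frac{4}{n\kappa_*^k}\left(\lambda_\beta^k\sqrt{\norm{\beta^k}_0}
\ \vee\ \lambda_\gamma^k\sqrt{n\norm{\gamma^k}_0}\right).
\]

\begin{theorem}\label{th:first}
If $\rho^{kk}\le1/2$, $\kappa^k\ge\kappa_*^k$ and $\eta^k\le1/2$, then
\[
\norm{\widehat\xi^k-\xi^k}_n\le4\eta^k\norm{\xi^k}_n
\qquad\text{and}\qquad
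P^k(\widehat\beta^k-\beta^k,\widehat\gamma^k-\gamma^k)
\le4(\eta^k)^2\norm{\xi^k}_n .
\]
\end{theorem}

\subsection{Second-step estimator}

The next assumption concerns the infeasible regression of $\xi^0$ on
$\xi^1,\dots,\xi^K$.

\begin{assumption}\label{A2}
The pairs $(\xi_i,u_i)$ are i.i.d.\ with $\E[u_i]=0$ and $\E[\xi_iu_i]=0$. The
matrix $\Sigma_\xi=\E[\xi_i\xi_i^\top]$ is finite and positive definite, and
$\E[u_i^2|\xi_i]=\sigma^2$ for a constant $\sigma>0$.
\end{assumption}

Like [B], we apply the classical law of large numbers and central limit theorem
to these pairs, so their law is understood not to depend on $n$. The proof is
unchanged if the law does depend on $n$, provided that $\Sigma_\xi$ and $\sigma$
are fixed and $(1+\norm{\xi_i}_2^2)(1+u_i^2)$ is uniformly integrable, because
both limit theorems then still hold.

\begin{assumption}\label{A3}
The penalty levels and the sparsity satisfy:
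\begin{enumerate}[\upshape(i)]
\item $\bar M^2=o(n^{3/2})$;
\item $\rho^{kl}(M^k)^2=\oP(n^{3/2})$ for all $k\ne l$ in $\{0,\dots,K\}$.
\end{enumerate}
\end{assumption}

Condition (i) is [B, Assumption 2.3(i)]. Condition (ii) replaces
[B, Assumption 2.3(ii)], which reads
\begin{equation}\label{old}
\sqrt{\bar\mu}\,(\psi\vee1)\,\bar M\,
(\bar\lambda_\beta\psi+\bar\lambda_\gamma\sqrt n)=\oP(n^{3/2}),
\qquad\text{where }\mu^k=\norm{\beta^k}_0\vee\epsilon^k .
\end{equation}

\begin{theorem}\label{th:main}
Under Assumptions \ref{A1} and \ref{A2}, $\widehat\Sigma_\xi\toP\Sigma_\xi$ and
$\widehat\sigma\toP\sigma$. If Assumption \ref{A3} holds as well, then
\[
\sqrt n(\widehat\alpha-\alpha)\tod\mathcal N(0,\sigma^2\Sigma_\xi^{-1}).
\]
\end{theorem}

The following lemma is not used in the proof of the theorem. It relates the new
condition to the situations considered in [B].

\begin{lemma}\label{suff}
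Let Assumptions \ref{A1} and \ref{A3}\textup{(i)} hold. Then Assumption
\ref{A3}\textup{(ii)} holds in each of these cases:
\begin{enumerate}[\upshape(a)]
\item $\lambda_\beta^l=O(\lambda_\beta^k)$ and
$\lambda_\gamma^l=O(\lambda_\gamma^k)$ for all $k,l$;
\item each $\xi^k$ is independent of $X$ and has i.i.d.\
$\mathcal N(0,(\sigma^k)^2)$ entries, with $\sigma^k>0$;
\item $\lambda_\beta^k$ and $\sqrt n\lambda_\gamma^k$ are of the same order for
each $k$, and \eqref{old} holds with $n\epsilon^k$ in place of $\epsilon^k$ in
the definition of $\mu^k$.
\end{enumerate}
\end{lemma}

Case (a) contains the tuning used in the simulations of [B] and places no
restriction on the distributions. Case (b) contains the setting of
[B, Lemma 2.1], with any admissible penalty levels. In both cases \eqref{old} is
simply deleted from the theorem. When $\lambda_\beta^k$ is of order
$\sqrt{n\log p}$ and $\lambda_\gamma^k$ is of order $\sqrt{\log n}$, Assumption
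\ref{A3} reduces to the rates announced in [B], namely
$\norm{\beta^k}_0\log p=o(\sqrt n)$ and $n\epsilon^k\log n=o(\sqrt n)$.

In [B], condition \eqref{old} is used together with the claim of
[B, Theorem 2.1] that
\begin{equation}\label{oldrate}
\norm{\widehat\beta^k-\beta^k}_1
+\frac{\norm{\widehat\gamma^k-\gamma^k}_1}{\sqrt n}
=\OP\Big(\sqrt{\mu^k}\,(\psi\vee1)\frac{M^k}{n}\Big),\qquad k=0,\dots,K.
\end{equation}
Whenever \eqref{oldrate} is true, Theorem \ref{th:main} also holds with
\eqref{old} in place of Assumption \ref{A3}(ii); see the remark at the end of
Section \ref{pf:main}. Hence no case in which the original argument is valid is
lost.

\section{A counterexample}\label{sec:counter}

This section shows that the original condition \eqref{old} is not sufficient. Take
$K=p=1$. Let $d_i$, $u_i$ and $z_i$ be independent, with
\[
d_i\sim\mathcal N(0,1),\qquad \Pr(u_i=1)=\Pr(u_i=-1)=\tfrac12,\qquad
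\Pr(z_i=4)=\tfrac23,\quad\Pr(z_i=-8)=\tfrac13 .
\]
Put $q=(n\log n)^{-1/2}$, define $t$ by $\Pr(d_i>t)=q$, and let
$I=\{i:d_i>t\}$. The control and the outcome are
\[
x_i=\begin{cases}z_i/\sqrt q&\text{if }i\in I,\\ z_i&\text{if }i\notin I,\end{cases}
\qquad\qquad y_i=\sqrt q\,x_i+u_i .
\]
Since $\E[z_i]=0$, the variables $d_i$, $x_i$ and $u_i$ are centered and
uncorrelated. So this is model \eqref{model}, with the moment conditions of [B],
for $\alpha=0$, $\beta^0=\beta=\sqrt q$, $\beta^1=0$, $\xi^0=u$ and $\xi^1=d$.
There are no outliers. The penalty levels are
\[
\lambda_\beta^0=\lambda_\beta^1=9n\sqrt q,\qquad\lambda_\gamma^0=2,\qquad
\lambda_\gamma^1=3\sqrt{\log n}.
\]

\begin{proposition}\label{counter}
This example satisfies Assumptions \ref{A1}, \ref{A2}, \ref{A3}\textup{(i)} and
condition \eqref{old}, with $\sigma^2=\Sigma_\xi=1$. It also satisfies
$\rho^{kl}(M^k)^2=\OP(n^{3/2})$ for all $k,l$. However, \eqref{oldrate} fails and
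\[
\sqrt n(\widehat\alpha-\alpha)\tod\mathcal N(2/3,\,1).
\]
\end{proposition}

Consequently $\oP$ cannot be weakened to $\OP$ in Assumption \ref{A3}(ii).
Because $\epsilon^0=\epsilon^1=0$ here, changing $\epsilon^k$ to $n\epsilon^k$ in
\eqref{old} would not rescue the original statement either. The bias arises
because the regression of $y$ wrongly treats the observations in $I$ as outliers,
and these are exactly the observations with the largest errors in the regression
of $d$.

\section{Proofs}

\subsection{Proof of Theorem \ref{th:first}}\label{pf:first}

By \eqref{rho} and H\"older's inequality, for all $k,l$ and all
$(h,f)\in\R^p\times\R^n$,
\begin{equation}\label{holder}
|\ip{\xi^l}{Xh+f}|\le\rho^{kl}\norm{\xi^l}_nP^k(h,f).
\end{equation}
Take $h=\widehat\beta^k-\beta^k$ and $f=\widehat\gamma^k-\gamma^k$, and write
\[
e=Xh+f=\xi^k-\widehat\xi^k,\qquad D=P^k(h,f),\qquad A=P^k(h_T,f_S)\le D,\qquad
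s=\norm{\xi^k}_n .
\]
Then $\ip{\xi^k}{e}\le sD/2$ by \eqref{holder}, and
\begin{equation}\label{sandwich}
s-D/2\ \le\ \norm{\widehat\xi^k}_n\ \le\ s+2A-D .
\end{equation}
The left inequality is trivial if $s=0$, and otherwise follows from
$s\norm{\widehat\xi^k}_n\ge\ip{\xi^k}{\widehat\xi^k}\ge s^2-sD/2$. For the right
one, compare the objective \eqref{first} at the minimizer and at
$(\beta^k,\gamma^k)$, and use the triangle inequality in the form
$P^k(\widehat\beta^k,\widehat\gamma^k)\ge P^k(\beta^k,\gamma^k)-A+(D-A)$.

The two ends of \eqref{sandwich} give $D\le4A$, that is, $(h,f)\in\mathbb C^k$.
The Cauchy--Schwarz inequality on $T$ and on $S$, followed by
$\kappa^k\ge\kappa_*^k$, yields
\[
D\le4A\le\eta^k\kappa_*^k\big(\norm{\widehat\Psi h}_2+\norm{f}_n\big)
\le\eta^k\norm{e}_n .
\]
By \eqref{sandwich} we also have $\norm{\widehat\xi^k}_n\le s+D$. Therefore
\[
\norm{e}_n^2=\norm{\widehat\xi^k}_n^2-s^2+2\ip{\xi^k}{e}
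\le3sD+D^2\le3s\eta^k\norm{e}_n+\tfrac14\norm{e}_n^2 .
\]
Hence $\norm{e}_n\le4\eta^ks$, and then $D\le4(\eta^k)^2s$. \proofend

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

Let $e^k=\xi^k-\widehat\xi^k$. The Gram matrices $G_{kl}=\ip{\xi^k}{\xi^l}$ and
$\widehat G_{kl}=\ip{\widehat\xi^k}{\widehat\xi^l}$, $0\le k,l\le K$, satisfy
\begin{equation}\label{gram}
\widehat G_{kl}-G_{kl}=\ip{e^k}{e^l}-\ip{\xi^l}{e^k}-\ip{\xi^k}{e^l}.
\end{equation}
The law of large numbers gives $G\toP\Gamma:=\E[G]$, so $\norm{\xi^k}_n=\OP(1)$.
Since $\E\norm{\gamma^k}_0=n\epsilon^k$, Markov's inequality gives
$\eta^k=\OP(M^k/n)=\oP(1)$. Thus Theorem \ref{th:first} applies w.p.a.1. Together
with \eqref{holder}, it shows that
\begin{equation}\label{rates}
\norm{e^k}_n=\OP(M^k/n),\qquad\ip{\xi^l}{e^k}=\rho^{kl}\,\OP\big((M^k/n)^2\big).
\end{equation}
Put $v=(1,-\alpha^\top)^\top$ and $\widehat v=(1,-\widehat\alpha^\top)^\top$, and
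let the subscript $1{:}K$ delete coordinate $0$. The normal equations, the
definition of $\widehat\sigma$ and the relation $u_i=\xi_i^0-\xi_i^\top\alpha$
give
\begin{equation}\label{normal}
\widehat\Sigma_\xi(\widehat\alpha-\alpha)=(\widehat Gv)_{1:K},\qquad
\widehat\sigma^2=\widehat v^\top\widehat G\,\widehat v,\qquad
(Gv)_{1:K}=\frac1n\sum_{i=1}^n\xi_iu_i .
\end{equation}

As $\norm{e^k}_n=\oP(1)$, \eqref{gram} and the Cauchy--Schwarz inequality imply
$\widehat G\toP\Gamma$. In particular $\widehat\Sigma_\xi\toP\Sigma_\xi$. Since
$(\Gamma v)_{1:K}=\E[\xi_iu_i]=0$, \eqref{normal} gives
$\widehat\alpha\toP\alpha$, and then
$\widehat\sigma^2\toP v^\top\Gamma v=\E[u_i^2]=\sigma^2$.

Under Assumption \ref{A3}, and because $\rho^{kk}\le1/2$ w.p.a.1, \eqref{rates}
shows that each term on the right of \eqref{gram} is $\oP(n^{-1/2})$. By
\eqref{normal} and the central limit theorem,
\[
\widehat\Sigma_\xi\sqrt n(\widehat\alpha-\alpha)
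=\frac1{\sqrt n}\sum_{i=1}^n\xi_iu_i+\oP(1)\tod\mathcal N(0,\sigma^2\Sigma_\xi).
\]
Slutsky's lemma completes the proof. \proofend

\medskip
\noindent\textbf{Remark.} Assumption \ref{A3}(ii) served only to obtain
$\ip{\xi^l}{e^k}=\oP(n^{-1/2})$. This also follows from \eqref{old} and
\eqref{oldrate}. Indeed, with $h,f$ as in Section \ref{pf:first},
\eqref{holder} gives
\[
|\ip{\xi^l}{e^k}|\le\rho^{ll}\norm{\xi^l}_nP^l(h,f)
\le\OP(n^{-1})\,(\bar\lambda_\beta\psi+\bar\lambda_\gamma\sqrt n)
\big(\norm{h}_1+\norm{f}_1/\sqrt n\big).
\]

\subsection{Proof of Lemma \ref{suff}}

Definition \eqref{rho} implies
$\rho^{kl}\le\rho^{ll}\big((\lambda_\beta^l/\lambda_\beta^k)\vee
(\lambda_\gamma^l/\lambda_\gamma^k)\big)$. In case (a) this is $\OP(1)$. In case
(b) the law of $(X,\xi^l/\norm{\xi^l}_n)$ does not depend on $l$, so $\rho^{kl}$
has the same law as $\rho^{kk}$ and is again $\OP(1)$. In both cases Assumption
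\ref{A3}(i) gives the result. In case (c) we have
$\rho^{kl}=\OP(\bar\lambda_\gamma/\lambda_\gamma^k)$ and, with the modified
$\mu^k$, $M^k=O(\lambda_\gamma^k\sqrt{n\mu^k})$. Hence
$\rho^{kl}(M^k)^2=\OP(\sqrt{\bar\mu}\,\bar M\bar\lambda_\gamma\sqrt n)$, which is
$\oP(n^{3/2})$ by \eqref{old}. \proofend

\subsection{Proof of Proposition \ref{counter}}

Let $\varphi$ be the standard normal density. The tail estimate
$q\sim\varphi(t)/t$ gives $t\sim\sqrt{\log n}$ and
\begin{equation}\label{tails}
\E[d_i\ind{d_i>t}]=\varphi(t)\sim n^{-1/2},\qquad
\E[d_i^2\ind{d_i>t}]=t\varphi(t)+q\sim q\log n .
\end{equation}
Since $nq\to\infty$, we have $|I|/(nq)\toP1$. Since $\E[z_i^2]=32$, the variable
$\psi^2=\norm{X}_n^2$ has mean $32(2-q)$, and its variance is $O(1/(nq))$. Hence
$\widehat\Psi=\psi\toP8$.

\subsubsection{Proof that the assumptions hold}

Assumption \ref{A2} is immediate. The averages $\ip{X}{u}$ and $\ip{X}{d}$ are
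centered and, by \eqref{tails}, have variance $O(\log(n)/n)=o(q)$. So the first
term in the maximum in \eqref{rho} is $\oP(1)$ for all $k,l$. Moreover
$\norm{u}_\infty=\norm{u}_n=1$, $\norm{d}_n\toP1$ and
$\norm{d}_\infty/\sqrt{2\log n}\toP1$. It follows that
\[
\rho^{00}=\tfrac12\ \text{ w.p.a.1},\qquad\rho^{11}\toP\tfrac{\sqrt2}{3}<\tfrac12,
\qquad\rho^{10}\toP0,\qquad\rho^{01}=\OP(\sqrt{\log n}).
\]
This proves Assumption \ref{A1}(i), and also its misprinted version in [B].

The cone $\mathbb C^1$ is $\{0\}$, so Assumption \ref{A1}(ii) holds for $k=1$.
Every $(h,f)\in\mathbb C^0$ satisfies $2\norm{f}_1\le27n\sqrt q\,\psi|h|$. Thus,
w.p.a.1, $\psi\le9$ and $\norm{f}_1\le n|h|$ on all of $\mathbb C^0$. As
$|x_i|\ge4$, we then have $\norm{Xh+f}_n\ge\norm{Xh+f}_1/n\ge3|h|$, and so
\[
\psi|h|+\norm{f}_n\le2\psi|h|+\norm{Xh+f}_n\le7\norm{Xh+f}_n .
\]
Hence $\kappa^0\ge1/7$ w.p.a.1.

Finally, $M^1=0$ and $(M^0)^2=81n^{3/2}/\sqrt{\log n}$. This gives Assumptions
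\ref{A1}(iii) and \ref{A3}(i), as well as $\rho^{kl}(M^k)^2=\OP(n^{3/2})$. We
also have $\bar\mu=1$, $\bar\lambda_\beta=\bar M$ and
$\bar\lambda_\gamma\sqrt n=o(\bar M)$. The left side of \eqref{old} is therefore
$\OP(\bar M^2)=\oP(n^{3/2})$.

\subsubsection{Computation of the first step}

As $\eta^1=0$, Theorem \ref{th:first} gives $\widehat\xi^1=d$ w.p.a.1. For $k=0$
we show that the residual is a clipped copy of $y$, as the known link between
penalized shifts and Huber's loss suggests \citep[see][]{SO}. On the event
$4|I|<n$, define
\[
\tau=2\Big(\frac{\sum_{i\notin I}y_i^2}{n-4|I|}\Big)^{1/2},\qquad
r_i=\begin{cases}\tau\sign(z_i)&\text{if }i\in I,\\ y_i&\text{if }i\notin I,\end{cases}
\]
so that $\norm{r}_n=\tau/2$. For $i\notin I$ we have $|y_i-u_i|\le8\sqrt q$, and
hence $\tau\toP2$. For $i\in I$, $y_i=z_i+u_i$ has the sign of $z_i$ and
$|y_i|\ge3$. Thus, w.p.a.1, $1<\tau<3$, $0<|y_i|<\tau$ outside $I$, and $r$ is
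$y$ clipped to $[-\tau,\tau]$. Clipping is a contraction that fixes $u$, so
$\norm{r-u}_n\le\norm{y-u}_n=\sqrt q\,\psi$. The vector $g=2r/\tau$ therefore
satisfies, w.p.a.1, $\norm{g}_n=1$, $\norm{g}_\infty\le2$ and
\[
|\ip{g}{X}|\le\frac2\tau\big(|\ip{u}{X}|+\sqrt q\,\psi^2\big)
=(8+\oP(1))\sqrt q\,\psi<9\sqrt q\,\psi .
\]
The objective in \eqref{first} for $k=0$ equals $\ip{g}{y}$ plus
\[
\big[\norm{y-Xb-c}_n-\ip{g}{y-Xb-c}\big]
+\big[9\sqrt q\,\psi|b|-b\ip{g}{X}\big]
+\frac1n\sum_{i=1}^n\big[2|c_i|-g_ic_i\big].
\]
All the brackets are nonnegative, and they all vanish at $(b,c)=(0,y-r)$.
Conversely, suppose that they all vanish. Then $b=0$, $c_i=0$ outside $I$, and
$y-c$ is a multiple of $r$. The coordinates outside $I$ force $y-c=r$. So,
w.p.a.1, the minimizer is unique and $\widehat\xi^0=r$.

In particular
$\norm{\widehat\gamma^0}_1/\sqrt n\ge(3-\tau)|I|/\sqrt n=(1+\oP(1))/\sqrt{\log n}$.
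This contradicts \eqref{oldrate}, whose right side is $\OP(\sqrt q)$.

\subsubsection{Proof of the limit law}

W.p.a.1 we have $\widehat\alpha=\ip{d}{r}/\norm{d}_n^2$, where
\begin{align*}
\sqrt n\,\ip{d}{r}
&=\frac1{\sqrt n}\sum_{i=1}^nd_iu_i
+\frac1{\sqrt n}\sum_{i=1}^nd_i\big(\sqrt q\,z_i\ind{d_i\le t}-u_i\ind{d_i>t}\big)\\
&\quad+\tau\cdot\frac1{\sqrt n}\sum_{i=1}^nd_i\ind{d_i>t}\sign(z_i).
\end{align*}
The first normalized sum converges in distribution to $\mathcal N(0,1)$. By
\eqref{tails}, the variances of the other two tend to $0$. The second is
centered. Since $\E[\sign(z_i)]=1/3$, the third has mean
$\sqrt n\,\varphi(t)/3\to1/3$. As $\tau\toP2$ and $\norm{d}_n\toP1$, we obtain
$\sqrt n\,\widehat\alpha\tod\mathcal N(2/3,1)$. \proofend

\end{document}
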